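\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\sas}{\sigma_{\rm as}}

\title{Identifying regeneration times\\ under a multistep minorization condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative MCMC estimators come with explicit error bounds, but they require regeneration times to be recognised during the simulation. If the chain satisfies only an $h$-step minorization condition, the usual recipe calls for the $h$-step transition density, which is rarely available. We show that this density is not needed. A three-line test, based on the ballot theorem, simulates the split chain exactly, at one third of the nominal regeneration rate. It uses unbiased estimates of the density, which may be unbounded. The mean number of estimates is at most twice their relative second moment. We also attain every rate below the nominal one, prove lower bounds on the cost, and extend an inequality for the mean square error of the sequential regenerative estimator to $h>1$.
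\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an expectation is to be computed by Markov chain Monte Carlo (MCMC), and that we have proved a minorization condition $P^h(x,\cdot)\geq\beta\nu(\cdot)$ for $x$ in some set $J$. In principle the chain then restarts from $\nu$ at random times. These times are the basis of rigorous error bounds and of perfect simulation, but only if we can tell when they occur. For $h=1$ the method of Mykland, Tierney and Yu \cite{MTY} does this by evaluating one ratio of densities. However, some common samplers satisfy no one-step condition at all, and coupling arguments naturally produce conditions with large $h$.

{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} bounded the mean square error of the estimator which stops at the first regeneration past a fixed time. In their Section 5 they restrict attention to $h=1$ and point out the obstacle for $h>1$: the ratio involves the density of $P^h$, an integral over all intermediate states. We ask whether this obstacle is real. \emph{Can the regenerations of a given $h$-step minorization be identified exactly by someone who can only run the chain and evaluate its one-step densities?}

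There is a reason to expect a negative answer. It is easy to estimate the $h$-step density without bias, but it appears in a denominator. Jacob and Thiery \cite{JT} proved that no algorithm turns arbitrary nonnegative unbiased estimates of a number into a coin, or even a nonnegative unbiased estimate, for a multiple of its reciprocal. Nevertheless the answer is positive. The path which the chain has actually followed supplies one further estimate, whose law is size-biased, and this single extra number is enough. We describe the setting in Section \ref{sec:regen}.

First, in Section \ref{sec:main}, we construct a test which realises the minorization exactly, with $\beta/3$ in place of $\beta$. It has no tuning parameters and needs no bound on the estimates. The proof of the main result, Theorem \ref{th:main}, combines the ballot theorem of Tak\'acs with Kendall's identity.

Next, in Section \ref{sec:est}, we return to estimation. The estimator of \cite{LMN} suits our test particularly well, because it has to recognise only one regeneration. The bound on the additional cost therefore does not depend on the length of the run.

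Finally, we ask what could be improved. In Section \ref{sec:opt1} we show that the factor $1/3$ can be replaced by any number below 1, but not by 1. We also bound the cost from both sides for each individual law of the estimates. In Section \ref{sec:opt2} we show that, in the worst case, our cost bound is optimal up to a constant among all procedures which query the one-step kernel. Section \ref{sec:example} contains an example, and earlier work is discussed in Section \ref{sec:discuss}.

\section{Regenerative simulation with $h$ steps}\label{sec:regen}

Let $P$ be a transition kernel on a Polish space $\X$, with stationary distribution $\pi$. Fix $h\geq1$ and assume that $P^h$ is $\pi$-irreducible. Densities are taken with respect to a $\sigma$-finite measure $dy$. We write $p_h(x,\cdot)$ for the density of the absolutely continuous part of $P^h(x,\cdot)$.

\begin{ass}[Small Set]\label{as:small}
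There are a set $J$ with $\pi(J)>0$, a number $\beta>0$ and a probability density $\nu$ such that
\[
P^h(x,dy)\geq\beta\,\Ind(x\in J)\,\nu(y)\,dy .
\]
We can evaluate $\Ind(x\in J)$ and the product $\beta\nu(y)$.
\end{ass}

Thus $p_h(x,y)\geq\beta\nu(y)$ for $x\in J$ and almost every $y$. Let $0<\rho\leq1$. To \emph{identify regenerations at rate $\rho\beta$} means to attach to a simulated path $X_0,\ldots,X_h$ a bit $\Gamma$ such that
\begin{equation}\label{eq:split}
\Pr_x(\Gamma=1,\ X_h\in dy)=\rho\beta\,\Ind(x\in J)\,\nu(y)\,dy .
\end{equation}
If a bit $\Gamma_j$ is attached in this way to each piece $X_{jh},\ldots,X_{(j+1)h}$, using fresh randomness, then $(X_{jh},\Gamma_j)$ is the split chain of $P^h$ in the sense of \cite{AN,Num}. The rule of \cite{MTY} is to set $\Gamma=1$ with probability $\rho\beta\nu(X_h)/p_h(x,X_h)$. We replace the ability to compute $p_h$ by the following.

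\begin{ass}[Weights]\label{as:weights}
For $x\in J$ we can sample a weight $W\geq0$ from a law $F_{x,y}$ with mean $p_h(x,y)$, for almost every $y$. Together with the path we can generate a number $W^*\geq0$ such that
\begin{equation}\label{eq:weights}
\Pr_x(X_h\in dy,\ W^*\in dw)=dy\;w\,F_{x,y}(dw)\qquad\text{on }\{w>0\}.
\end{equation}
\end{ass}

In words: given the endpoint, and given that it is positive, $W^*$ is a size-biased version of $W$. Such pairs arise whenever importance sampling is used. Suppose that the absolutely continuous part of the transition is described by a latent variable $\Lambda$, and that $(\Lambda,X_h)$ has there the joint law $w(\lambda,y)B_y(d\lambda)\,dy$ with $B_y$ a probability measure. Then we take $W=w(\Lambda',y)$ for a fresh $\Lambda'\sim B_y$, and $W^*=w(\Lambda,X_h)$ for the realised $\Lambda$. On the singular part we put $W^*=0$. Here are three instances, the last two on $\mathbb{R}^d$.

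\begin{itemize}
\item[(a)] \emph{Kernels with a density $p$.} Run a fresh path $X'$ from $x$ and let $W=p(X'_{h-1},y)$. Let $W^*=p(X_{h-1},X_h)$.

\item[(b)] \emph{Metropolis--Hastings}, with proposal density $q$ and acceptance probability $\alpha$. Draw $l$ uniformly from $\{1,\ldots,h\}$. Run $l-1$ steps from $x$, arriving at $x'$, and run $h-l$ steps from $y$. Let $W=h\,q(x',y)\alpha(x',y)$ if all these $h-l$ steps are rejections, and $W=0$ otherwise. To compute $W^*$, take for $x'$ the state from which the realised path made its last accepted move.

\item[(c)] \emph{Random scan Gibbs sampler.} Draw a fresh sequence of $h$ coordinates, and let $W=0$ if some coordinate is missing. Otherwise run the sampler from $x$ along this sequence, but at the last update of each coordinate $i$ set its value to $y_i$. Let $W$ be the product of the $d$ full conditional densities of these forced values. Let $W^*$ be the same product along the realised path.
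\end{itemize}

In case (c) with $d\geq2$ no one-step minorization exists. Indeed, for every $x\in J$ the minorizing measure would be concentrated on points sharing a coordinate with $x$, so $J$ would be a null set by Fubini's theorem.

For reversible chains, Assumption \ref{as:small} follows from any coupling bound. The argument is standard for finite chains \cite{LP}, and we repeat it for completeness.

\begin{prop}\label{pr:rev}
Let $P$ be reversible and $\|P^j(x,\cdot)-P^j(x',\cdot)\|_{\rm tv}\leq1-\varepsilon$ for all $x,x'\in J$. Then $P^{2j}(x,B)\geq\varepsilon^2\pi(B)$ for $x\in J$ and $B\subseteq J$.
\end{prop}

\begin{proof}
Let $\pi(B)>0$. By reversibility, $g=P^j(\cdot,B)/\pi(B)$ is the $\pi$-density of a mixture of the laws $P^j(x',\cdot)$ with $x'\in B$. If $g_x$ is the $\pi$-density of the absolutely continuous part of $P^j(x,\cdot)$, then $\pi(g\wedge g_x)\geq\varepsilon$. Hence $P^{2j}(x,B)\geq\pi(B)\pi(gg_x)\geq\pi(B)\varepsilon^2$.
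\end{proof}

So if $\pi$ has an unnormalised density $\tilde\pi$ whose integral is known to be at most $C$, we may use $\beta\nu(y)=\varepsilon^2\tilde\pi(y)\Ind(y\in J)/C$. A proof of this kind gives no indication of which paths should count as regenerating.

\section{Main Theorem}\label{sec:main}

For the moment we leave Markov chains aside. Let $F$ be an unknown law on $[0,\infty)$ with mean $\mu\in(0,\infty)$. We are given one variable $W^*$ with the size-biased law $wF(dw)/\mu$, and we may request independent weights $W_1,W_2,\ldots\sim F$.

\medskip
\noindent\textbf{The ballot test.}
\begin{enumerate}
\item Draw $U,U'$ uniformly from $(0,1)$. Set $A:=\sqrt{U'}$, $D:=UW^*/(1-A)$ and $t:=S:=0$.
\item Add a standard exponential variable to $t$. If $t>D$, return 1.
\item Add a new weight to $S$. If $S>At$, return 0. Otherwise go to 2.
\end{enumerate}

All draws are independent. The test returns 1 if the accumulated weight stays below a line of random slope $A$ until the deadline $D$. It stops almost surely, because $D<\infty$. Let $N$ be the number of weights requested.

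\begin{thm}\label{th:main}
If $\mu\geq1$ then
\[
(i)\quad \Pr(\text{the test returns }1)=\frac1{3\mu}
\]
and
\[
(ii)\quad \Ex N\leq 2\,\frac{\Ex W^2}{\mu^2}.
\]
\end{thm}

To use the test on a path from $x$ to $y$, put $\Gamma=0$ if $x\notin J$, $\nu(y)=0$ or $W^*=0$. Otherwise divide $W^*$ and all weights drawn from $F_{x,y}$ by $\beta\nu(y)$, and let $\Gamma$ be the output of the test.

\begin{cor}\label{cor:main}
Under Assumptions \ref{as:small} and \ref{as:weights}, this bit satisfies \eqref{eq:split} with $\rho=1/3$. For $x\in J$ the expected number of weights is at most $2\chi(x)$, where
\[
\chi(x):=\int_{\{\nu>0\}}\frac{\int w^2F_{x,y}(dw)}{p_h(x,y)}\,dy .
\]
\end{cor}

\begin{proof}
By \eqref{eq:weights}, $\Pr_x(X_h\in dy,\,W^*>0)=p_h(x,y)\,dy$. Conditionally on this event, Theorem \ref{th:main} applies with $\mu=p_h(x,y)/(\beta\nu(y))$. Multiply (i) and (ii) by $p_h(x,y)$ and integrate.
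\end{proof}

In case (a), $\chi(x)-1$ is at most the $\chi^2$-divergence of the law of $(X_{h-1},X_h)$ from the product of its marginals. The user does not need to know $\chi$.

\begin{rem}
For arbitrary $\mu>0$ the proof gives the probability $[1-(1-\mu)_+^3]/(3\mu)$. If $\beta$ is slightly overstated, the relative error in \eqref{eq:split} is therefore of third order. Note also that Corollary \ref{cor:main} describes an exact rejection sampler for $\nu$ whose proposal density can only be estimated.
\end{rem}

We now prepare for the proof. The test observes the compound Poisson process $S_t$ with rate 1 and jump law $F$. Put
\[
Z:=UW^*,\qquad \zeta_a:=\inf\{t:S_t>at\},\qquad H_{r,z}:=\inf\{t:rt-S_t>z\}.
\]
The variable $Z$ has density $\Pr(W>z)/\mu$, so
\[
\phi(\gamma):=\frac{\Ex(1-e^{-\gamma W})}{\gamma}=\mu\,\Ex e^{-\gamma Z},\qquad\gamma>0 .
\]
This function is smooth, has a negative derivative, and decreases from $\mu$ to 0. Let $\gamma(r)$ be its inverse for $0<r<\mu$, and let $\gamma(r)=0$ for $r\geq\mu$. Then
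\begin{equation}\label{eq:ruin}
\Ex\, e^{-\gamma(r)Z}=\min(1,r/\mu).
\end{equation}
The process $rt-S_t$ has no positive jumps. Its Laplace exponent is $\Psi_r(\gamma)=\gamma(r-\phi(\gamma))$, with largest root $\gamma(r)$. We use three classical facts. The first is the ballot theorem \cite[\S13]{Tak}, and the last is Kendall's identity. For (b) and (c) see \cite[Theorem VII.1 and Corollary VII.3]{Ber}.

\begin{prop}\label{pr:classical}
Let $a,r,t,z>0$.
\begin{itemize}
\item[(a)] $a\,\Pr(\zeta_a>t)=\Ex(a-S_t/t)_+$.
\item[(b)] $\Ex e^{-qH_{r,z}}=e^{-z\Phi(q)}$ for $q>0$, where $\Phi(q)$ is the positive solution of $\Psi_r(\cdot)=q$.
\item[(c)] $t\,\Pr(H_{r,z}\in dt)\,dz=z\,\Pr(rt-S_t\in dz)\,dt$ as measures on $(0,\infty)^2$.
\end{itemize}
\end{prop}

Letting $q\downarrow0$ in (b) gives $\Pr(H_{r,z}<\infty)=e^{-\gamma(r)z}$. By \eqref{eq:ruin}, the ruin event $\{H_{r,Z}<\infty\}$ has probability $r/\mu$ for $r\leq\mu$. This is a probability of the right form, but no finite simulation can confirm that ruin never occurs. We get round this by averaging over $r$.

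\begin{lem}\label{lem:average}
For Borel functions $\psi,\omega\geq0$ and almost every $z>0$,
\[
\int_0^\infty\frac{z\,\omega(t)}{t^2}\,\Ex\,\psi\Big(\frac{z+S_t}{t}\Big)\,dt
=\int_0^\infty\psi(r)\,\Ex\big[\omega(H_{r,z});\,H_{r,z}<\infty\big]\,dr .
\]
\end{lem}

\begin{proof}
For Borel $g\geq0$, Proposition \ref{pr:classical} (c) gives
\[
\int_0^\infty g(z)\,\Ex[\omega(H_{r,z});H_{r,z}<\infty]\,dz
=\int_0^\infty\frac{\omega(t)}{t}\,\Ex\big[(rt-S_t)_+\,g(rt-S_t)\big]\,dt .
\]
Multiply by $\psi(r)$ and integrate over $r$. On the right, for fixed $t$ and $S_t$, substitute $r=(z+S_t)/t$. By Tonelli's theorem, the two sides of the claimed identity have the same integral against $g(z)\,dz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
For later use we introduce a parameter $b\in(0,1]$. Let
\[
G_b(z):=\Pr\Big(A<b,\ \zeta_A>\frac{z}{b-A}\Big).
\]
Given $Z=z$, the test returns 1 with probability $G_1(z)$. The slope $A$ has density $2a$ on $(0,1)$. Apply Proposition \ref{pr:classical} (a), substitute $a=b-z/t$, and use Lemma \ref{lem:average} with $\omega=1$ and $\psi(r)=2(b-r)_+$. For almost every $z$ we obtain
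\begin{equation}\label{eq:G}
G_b(z)=\int_0^\infty\frac{z}{t^2}\,\Ex\,2\Big(b-\frac{z+S_t}{t}\Big)_+dt
=\int_0^b2(b-r)\,e^{-\gamma(r)z}\,dr .
\end{equation}
Since $Z$ has a density, \eqref{eq:ruin} yields
\[
\Ex\, G_1(Z)=\int_0^12(1-r)\min(1,r/\mu)\,dr=\frac{1-(1-\mu)_+^3}{3\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Put $L(r):=1/\gamma(r)$ for $0<r<1$. Writing $\gamma=\gamma(r)$, we have $\Psi_r'(\gamma)=-\gamma\phi'(\gamma)$ and $L'(r)=-1/(\gamma^2\phi'(\gamma))$. Differentiation of Proposition \ref{pr:classical} (b) at $q=0+$ therefore gives
\begin{equation}\label{eq:mean}
\Ex[H_{r,z};\,H_{r,z}<\infty]=\frac{ze^{-\gamma z}}{\Psi_r'(\gamma)}=z\gamma e^{-\gamma z}L'(r).
\end{equation}

The variable $N$ counts the Poisson epochs up to the stopping time $\zeta_A\wedge D$, so $\Ex N=\Ex(\zeta_A\wedge D)$ by Wald's identity. Let $\psi(r)=2(1-r)_+$. We use the ballot theorem, then the substitution $a=1-y/t$, and then Lemma \ref{lem:average} with $\omega(t)=t$ together with \eqref{eq:mean}:
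\begin{align*}
\Ex(\zeta_A\wedge D\mid Z=z)
&=\int_0^\infty\!\!\int_{1-z/t}^1 2\,\Ex(a-S_t/t)_+\,da\,dt\\
&=\int_0^z\!\!\int_0^\infty\frac1t\,\Ex\,\psi\Big(\frac{y+S_t}{t}\Big)\,dt\,dy\\
&=\int_0^1\psi(r)\big(1-e^{-\gamma(r)z}\big)L'(r)\,dr .
\end{align*}
Average over $Z$ by means of \eqref{eq:ruin}. Since $L(0+)=0$, Tonelli's theorem gives
\begin{equation}\label{eq:cost}
\Ex N=\int_0^12(1-r)\Big(1-\frac r\mu\Big)L'(r)\,dr=\int_0^1\frac{2(\mu+1-2r)}{\mu}\,L(r)\,dr .
\end{equation}

It remains to bound $L$. Assume that $\kappa:=\Ex W^2/\mu^2$ is finite, so that $\Ex W^*=\kappa\mu$. From $1-e^{-u}\geq u/(1+u)$ and Jensen's inequality,
\[
r=\phi(\gamma)\geq\Ex\frac{W}{1+\gamma W}=\mu\,\Ex\frac1{1+\gamma W^*}\geq\frac{\mu}{1+\gamma\kappa\mu}.
\]
Hence $L(r)\leq\kappa\mu r/(\mu-r)$. As $\mu+1-2r\leq2(\mu-r)$, formula \eqref{eq:cost} gives $\Ex N\leq\int_0^14\kappa r\,dr=2\kappa$.
\end{proof}

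\section{Estimation and perfect simulation}\label{sec:est}

Let $X_0\sim\nu$ and let the bits $\Gamma_j$ be those of Corollary \ref{cor:main}. We measure regeneration times in units of $h$ steps:
\[
T_0:=0,\qquad T_k:=\min\{j>T_{k-1}:\Gamma_{j-1}=1\},\qquad R(n):=\min\{k:T_k\geq n\}.
\]
The results of \cite{LMN} now apply to the thinned chain $(X_{jh})$, with $P^h$ and $\beta/3$ in place of $P$ and $\beta$. In particular their Theorem 3.1 (ii), a consequence of Lorden's inequality, states that
\begin{equation}\label{eq:lorden}
\Ex T_{R(n)}\leq n+n_0,\qquad n_0:=\frac{\Ex T_1^2}{\Ex T_1}-1 .
\end{equation}
Thinning is wasteful if $h$ is large, so we give a version which keeps all the states. For $\pi$-integrable $f$, let $\theta=\pi(f)$, $\bar f=f-\theta$ and
\[
\hat\theta:=\frac1{hT_{R(n)}}\sum_{i=0}^{hT_{R(n)}-1}f(X_i),\qquad
\Xi_k:=\sum_{i=hT_{k-1}}^{hT_k-1}\bar f(X_i).
\]
Neighbouring blocks are now dependent. The usual regenerative expression for the asymptotic variance of the unthinned chain is
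\[
\sas^2(f)=\frac{\Ex\,\Xi_1^2+2\,\Ex\,\Xi_1\Xi_2}{h\,\Ex T_1},
\]
see \cite[Section 17.3]{MT} and \cite{BLL}.

\begin{thm}\label{th:mse}
Let Assumptions \ref{as:small} and \ref{as:weights} hold, $\Ex\,\Xi_1^2<\infty$ and $\Ex T_1^2<\infty$. Then
\[
\sqrt{\Ex(\hat\theta-\theta)^2}\leq\frac{\sas(f)}{\sqrt{hn}}\sqrt{1+\frac{n_0}{n}}+\frac{\sqrt{2\,\Ex\,\Xi_1^2}}{hn}.
\]
For every $n$, the expected number of weights needed to compute $\hat\theta$ is at most $6\sup_J\chi/\beta$.
\end{thm}

\begin{proof}
We add a standard martingale correction to the argument of \cite{LMN}. Write $R=R(n)$, $\xi_k=X_{hT_k}$ and $g(x)=\Ex_x\Xi_1$. Let $\mathcal G_k$ be generated by the path up to time $hT_k$ and by $\Gamma_0,\ldots,\Gamma_{T_k-1}$. By \eqref{eq:split}, $\xi_k$ has law $\nu$ and is independent of $(\mathcal G_{k-1},T_k)$. Kac's formula for the thinned chain, applied to $\sum_{i<h}P^i\bar f$, shows that $\nu(g)=0$. Therefore
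\[
\delta_k:=\Xi_k-g(\xi_{k-1})+g(\xi_k)
\]
are martingale differences. Expanding the square gives $\Ex\delta_1^2=\Ex\,\Xi_1^2+2\,\Ex\,\Xi_1\Xi_2$.

The conditional variance of $\delta_k$ given $\mathcal G_{k-1}$ is a function of $\xi_{k-1}$, which is independent of $\{R\geq k\}=\{T_{k-1}<n\}$. As $R\leq n$, orthogonality and Wald's identity give
\[
\Ex\Big(\sum_{k=1}^R\delta_k\Big)^2=\Ex\delta_1^2\,\Ex R=h\,\sas^2(f)\,\Ex T_R .
\]
Moreover $\sum_{k\leq R}(\Xi_k-\delta_k)=g(\xi_0)-g(\xi_R)$. The states $\xi_0$ and $\xi_R$ are independent with law $\nu$, so this difference has second moment $2\nu(g^2)\leq2\,\Ex\,\Xi_1^2$. The inequality follows from $T_R\geq n$, the triangle inequality and \eqref{eq:lorden}.

The tests do not affect the path, so we need to perform only those for $\Gamma_{n-1},\Gamma_n,\ldots$, up to the first success. Given the past, each piece starting in $J$ succeeds with probability $\beta/3$ and uses on average at most $2\sup_J\chi$ weights.
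\end{proof}

If we cannot sample from $\nu$, we start elsewhere and discard the path up to the first regeneration. This at most doubles the bound on the number of weights.

For uniformly ergodic chains we also get exact samples.

\begin{cor}\label{cor:perfect}
If Assumptions \ref{as:small} and \ref{as:weights} hold with $J=\X$, then $X_{h(T_1-1)}$ has law $\pi$. Generating it takes on average $3h/\beta$ steps of the chain and at most $6\pi(\chi)/\beta$ weights.
\end{cor}

\begin{proof}
Write $P^h=(\beta/3)\nu+(1-\beta/3)Q$. The state in question has law $\sum_{j\geq0}(\beta/3)(1-\beta/3)^j\nu Q^j$. This is the well-known mixture representation of $\pi$ \cite{AGT,HR}. The cost follows from $\Ex T_1=3/\beta$ and Kac's formula applied to $2\chi$.
\end{proof}

\section{Optimality I -- tests based on weights}\label{sec:opt1}

We return to the setting of Theorem \ref{th:main}. A \emph{$\rho$-test} is a randomised procedure which receives $W^*$ and requests weights one at a time. For every $F$ with $1\leq\mu<\infty$ it must stop almost surely and return 1 with probability $\rho/\mu$. As in Corollary \ref{cor:main}, such a test identifies regenerations at rate $\rho\beta$.

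The cost is governed by the level at which the weights can be truncated. For $0<c<1$, let $M_F(c)$ be the solution $M$ of
\[
\Ex\min(W,M)=c .
\]
This number is finite whenever $\mu\geq1$, even if the variance is infinite.

\begin{thm}\label{th:opt}
~
\begin{itemize}
\item[(i)] There is no $1$-test. For no $\rho>0$ is there a $\rho$-test which ignores $W^*$.
\item[(ii)] For $0<\rho<c<1$ there is a $\rho$-test such that, for every $F$ with $\mu\geq1$,
\[
\Ex_FN\leq C\,(c-\rho)^{-6}M_F(c),
\]
where $C$ is an absolute constant.
\item[(iii)] For $0<c<\rho<1$, every $\rho$-test satisfies, for every $F$ with $\mu\geq1$,
\[
1+\Ex_FN\geq\tfrac18(\rho-c)^2M_F(c).
\]
\end{itemize}
\end{thm}

The lower bound holds for each $F$ separately, so it applies even to a test designed to be fast on that particular law. The test in (ii) is the same for all $F$. Its construction is given in Appendix \ref{app}. We do not know the optimal powers of $|c-\rho|$.

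\begin{proof}[Proof of (i)]
For $F=\frac14\delta_0+\frac34\delta_2$, a $1$-test returns 0 with positive probability. For some $j$ it therefore does so with positive probability within $j$ requests. For $F=\frac12\delta_0+\frac12\delta_2$ we have the same input $W^*=2$, and the first $j$ weights have an equivalent law. So the test again returns 0 with positive probability, although now $\mu=1$.

The second claim is the argument of \cite{JT}. Under $F=\delta_1$, the test returns 1 within some number $j$ of requests with probability $a>0$. Under $(1-\varepsilon)\delta_1+\varepsilon\delta_{1/\varepsilon^2}$, it then returns 1 with probability at least $a(1-\varepsilon)^j$. But $\rho/\mu\to0$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\eta=\rho-c$ and $M=M_F(c)$. We may assume that $M\geq2/\eta$, since otherwise the right hand side is below 1. Put
\[
p:=\Pr(W>M)\in(0,1/M],\qquad \mu_0:=\Ex[W;W\leq M]\leq c,\qquad m:=1-\mu_0>\eta,
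\]
and let $B$ be the law of $W$ given $W>M$.

We perturb $F$ in two ways. Obtain $F_1$ by moving a multiple of $B$ to the origin, so that the mean becomes 1. The mass $p_1\leq p$ which remains above $M$ contributes $m$ to this mean. Next let
\[
F_2:=(1-\varepsilon)F_1+\varepsilon B,\qquad \varepsilon:=2p_1/\eta\leq1 .
\]
The values above $M$ contribute at least $2m/\eta>1$ to the mean of $F_2$. So the test is valid for both laws.

Under $F$, $F_1$ and $F_2$, the input $W^*$ has the same conditional law given $W^*>M$. Let $a$, $a_1$ and $a_2$ be the corresponding conditional probabilities of returning 1. Validity of the test implies
\[
\rho\leq\mu_0+ma_1,\qquad \rho\geq(2m/\eta)\,a_2 .
\]
Hence $a_1\geq\eta/m$ and $a_2\leq\eta/(2m)$.

Now run the test under $F$ and under $F_i$ with the same input and the same random numbers, and couple each requested weight maximally. A union bound over the requests gives
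\[
|a_i-a|\leq\|F_i-F\|_{\rm tv}\;\Ex_F(N\mid W^*>M).
\]
The two distances sum to at most $2p+\varepsilon\leq4p/\eta$. Consequently $\Ex_F(N\mid W^*>M)\geq\eta^2/(8mp)$. Finally $\Pr_F(W^*>M)=1-\mu_0/\mu\geq m$, so $\Ex_FN\geq\eta^2/(8p)\geq\eta^2M/8$.
\end{proof}

\section{Optimality II -- queries to the kernel}\label{sec:opt2}

A procedure which examines the kernel directly might conceivably do much better than one which sees only weights. In the worst case it does not, even if it knows $\pi$. Below, $\chi$ refers to the weights (a). For $h=2$, each of them costs one step of the chain and one evaluation of $p$.

\begin{thm}\label{th:query}
For every $s\geq1$ there is a finite family of chains with a common finite state space and a common $\pi$, with the following properties. All members satisfy Assumption \ref{as:small} with $h=2$, $J=\{x\}$, $\beta=2/3$ and the same $\nu$, and they have $\chi(x)=2s$. Suppose that a procedure is given the path $X_0=x,X_1,X_2$, may read entire rows of $P$, and achieves \eqref{eq:split} for every member. Then for some member it reads on average at least $\rho\chi(x)/6$ rows.
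\end{thm}

\begin{proof}
The state space consists of two points $x=x_1$ and $x_2$, two sets $I_1,I_2$ of size $3s$, and a set $O$ of size $2s$. From $x_i$ the chain moves to a uniform point of $I_i$. From $z\in I_1\cup I_2$ it moves to $g(z)\in O$. From $O$ it moves to $x_1$ or $x_2$ with equal probabilities.

The map $g$ ranges over all maps for which each $y\in O$ has three preimages, of which one or two lie in $I_1$. Call the latter number the \emph{type} of $y$. There are $s$ points of each type, and $\pi$ does not depend on $g$. We have $p_2(x,y)=\mathrm{type}(y)/(3s)$, so we can take $\nu$ uniform on $O$ and $\beta=2/3$. The weights are indicators, so $\chi(x)=|O|=2s$. Condition \eqref{eq:split} says that
\[
\Pr_x(\Gamma=1\mid X_2=y)=\rho/\mathrm{type}(y).
\]

Choose $g$ uniformly. Let $\Omega_i$ be the set of pairs $(g,z)$ with $z\in I_1$ and $g(z)$ of type $i$. The pair $(g,X_1)$ is uniform on $\Omega_1\cup\Omega_2$, and it lies in $\Omega_i$ with probability $i/3$. Let $N_i$ be the mean number of rows read, given $\Omega_i$.

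Take $(g,z)$ uniform on $\Omega_1$. Pick $z'$ uniformly among the $2s$ points of $I_1$ whose image has type 2. Pick $z''$ uniformly among the two preimages of $g(z)$ in $I_2$. Exchange the images of $z'$ and $z''$, and call the new map $g'$. Then $(g',z)\in\Omega_2$ and $g'(z)=g(z)$.

The construction is invariant under permutations of $I_1$, $I_2$ and $O$. These act transitively on $\Omega_2$, so $(g',z)$ is uniform there. The permutations fixing $(g',z)$ act transitively on the $2s$ points of $I_2$ whose image under $g'$ has type 1. So, given $(g',z)$, the point $z''$ is uniform among these.

Run the procedure on $(g,z)$ and on $(g',z)$ with the same random numbers. The runs coincide until row $z'$ or row $z''$ is read. Thus the outputs can differ only if the first run reads $z'$ or the second run reads $z''$. It follows that
\[
\rho-\frac\rho2\leq\frac{N_1+N_2}{2s}.
\]
The unconditional mean is at least $(N_1+N_2)/3\geq\rho s/3$.
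\end{proof}

\section{Example}\label{sec:example}

To see what is gained by dispensing with a bound on the weights, we take a chain for which the cost can be computed. Let
\[
X_{i+1}=cX_i+\sqrt{1-c^2}\;\varepsilon_{i+1},\qquad 0<c<1,
\]
where the $\varepsilon_i$ are standard normal in $\mathbb{R}^d$, and use the weights (a). Given $X_0$, the coordinates of $(X_{h-1},X_h)$ form $d$ independent normal pairs. Their correlation $r$ satisfies $1-r^2=(1-c^2)/(1-c^{2h})$. For one such pair, one plus the $\chi^2$-divergence from independence equals $1/(1-r^2)$. Therefore
\[
\chi(x)\leq\Big(\frac{1-c^{2h}}{1-c^2}\Big)^d,
\]
with equality if $\nu>0$ everywhere. If $d\geq2$ and $c^2\leq1/d$, then $\chi\leq4$. The ballot test then uses on average at most eight auxiliary paths, whatever $h$ and $\beta$ are.

Here the weights are bounded by $K=(2\pi(1-c^2))^{-d/2}$. One could therefore turn each weight into a coin with success probability $p_h(x,y)/K$ and apply the Bernoulli factory of \cite{LDL}. By Proposition 2 of that paper, the number of tosses would be of order $K/p_h(x,y)$. At $y=X_h$ this ratio is at least $e^{V/2}$, where $V$ is chi-squared with $d$ degrees of freedom. That approach is thus exponentially expensive in a regime where ours has bounded cost.

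For fixed $c$, our bound also grows exponentially with $d$. One should then look for better weights, for example by drawing the intermediate states from an approximate bridge between $x$ and $y$. Assumption \ref{as:weights} allows any such importance distribution, and the test stays the same.

\section{Connections with other results}\label{sec:discuss}

\subsection{Identification of regenerations}

Regenerative simulation for general Harris chains goes back to Glynn \cite{Gl}. The difficulty of locating the regeneration times is discussed by Henderson and Glynn \cite{HG}, as well as in \cite{LMN}. It disappears if the minorization is proved by exhibiting explicit regenerating paths. Our results need only the inequality, however it was obtained.

Bertail and Cl\'emen\c con \cite{BC} insert an estimate of the transition density into the rule of \cite{MTY} and obtain approximate regenerations. The later paper \cite{LMN13} bounds the error of a fixed-length average and uses regeneration only in the proofs. That does not help with methods which work with the observed tours, such as perfect simulation \cite{FH,HR} or the data-dependent bounds of Jerison \cite{Jer}.

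The closest earlier work is that of Lee, Doucet and {\L}atuszy\'nski \cite{LDL}. The idea of imputing regenerations of an intractable kernel by a Bernoulli factory, at a reduced rate, is theirs. They assume a singleton atom $a$ with $P(x,\{a\})\geq\beta$ for all $x$, and they modify the chain to create one if necessary. In our terms this is the case $h=1$ with reference measure $\delta_a$, indicator weights and $\chi=1$. For $\beta\leq1/2$ they bound the mean cost of a perfect sample by $24/\beta$ transitions. Corollary \ref{cor:perfect} gives $9/\beta$ in the same setting, and it applies also to unmodified chains without atoms.

\subsection{Coins from unbiased estimates}

Bernoulli factories \cite{KO,NP,LKPR,Hub} take coins as input, and hence also variables with a known bound. The constructions of \cite{LKPR} use reverse-time martingales, which also lie behind the ballot theorem. For nonnegative inputs without a bound, the reciprocal of the mean can be estimated without bias if negative values are allowed \cite{MKJ}, but not otherwise \cite[Lemma 3.1]{JT}.

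It is well known that an exact draw of the latent variables produces a size-biased weight. This fact underlies pseudo-marginal algorithms \cite{AR} and bidirectional Monte Carlo \cite{GGA}. For strictly positive weights it makes $1/W^*$ an unbiased estimate of $1/\mu$. That estimate is in general unbounded, so it cannot serve as a probability. Identity \eqref{eq:ruin} is also classical, in ruin and queueing theory. To our knowledge, the new points are that one size-biased draw suffices for an exact coin which always terminates, and the bounds on the cost of such coins.

\appendix

\section{Proof of Theorem \ref{th:opt} (ii)}\label{app}

We use the following theorem of Huber \cite[Theorem 1]{Hub}. Given $K>1$ and $\varepsilon\in(0,1)$, there is an algorithm which turns $p$-coins into a $Kp$-coin whenever $Kp\leq1-\varepsilon$, using on average at most $9.5K/\varepsilon$ tosses. For $K\leq1$ a single toss suffices.

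The idea is to take a second difference of \eqref{eq:G} in $b$, which concentrates the average over $r$ near one point. Let
\[
\eta:=(c-\rho)/3,\qquad b:=\rho+\eta,\qquad M:=M_F(c).
\]
Draw $Z=UW^*$ once, and work conditionally on $Z=z$. Put
\[
u:=\tfrac12\big(G_{b-\eta}(z)+G_{b+\eta}(z)\big),\qquad v:=G_b(z).
\]
By the definition of $G$, we can toss coins with these probabilities as often as we like, using a fresh slope and fresh weights each time.

Each toss ends by time $\zeta:=\zeta_{b+\eta}$. To bound its mean, apply Wald's identity to the process with jumps $\min(W_i,M)$. At time $\zeta\wedge t$ this process is at most $(b+\eta)(\zeta\wedge t)+M$. Hence
\[
c\,\Ex(\zeta\wedge t)\leq(b+\eta)\,\Ex(\zeta\wedge t)+M .
\]
Since $c-b-\eta=\eta$, a toss uses on average at most $M/\eta$ weights.

By \eqref{eq:G},
\begin{equation}\label{eq:tent}
u-v=\int\big(\eta-|r-b|\big)_+\,e^{-\gamma(r)z}\,dr\in(0,\eta^2].
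\end{equation}
By \eqref{eq:ruin}, the mean of this quantity over $Z$ is $b\eta^2/\mu$. It is therefore enough to produce a coin with conditional probability
\[
w:=\frac{\rho}{b\eta^2}\,(u-v)\leq\frac\rho b\leq1-\eta .
\]

We first compare $u-v$ with $u+v$. The function $r\mapsto e^{-\gamma(r)z}$ is nondecreasing. Its average with weight $b+\eta-r$ over $(0,b+\eta)$ is therefore at most the corresponding average over $(b,b+\eta)$. In view of \eqref{eq:G} and \eqref{eq:tent}, this gives $G_{b+\eta}(z)/(b+\eta)^2\leq2(u-v)/\eta^2$. Consequently
\begin{equation}\label{eq:gap}
u+v\leq2G_{b+\eta}(z)\leq4(u-v)/\eta^2 .
\end{equation}

By a \emph{trial} we mean choosing the $u$-coin or the $v$-coin with equal probabilities and tossing it. A trial succeeds with probability $(u+v)/2$. If we repeat trials until one succeeds, the successful coin is the $v$-coin with probability $q=v/(u+v)$. This is a Bernoulli race \cite{DHKN}, and it takes on average $2/(u+v)$ trials. By \eqref{eq:gap} we have $2q\leq1-\eta^2/4$. Huber's algorithm thus produces a $2q$-coin from at most $76/\eta^2$ races on average.

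Now perform one trial. If it fails, report 0. If it succeeds, report the complement of a $2q$-coin. The result is 1 with probability
\[
\frac{u+v}{2}\,(1-2q)=\frac{u-v}{2},
\]
and the mean number of trials is at most
\[
1+\frac{u+v}2\cdot\frac{76}{\eta^2}\cdot\frac2{u+v}\leq\frac{77}{\eta^2}.
\]

Finally, apply Huber's algorithm to these $(u-v)/2$-coins, with $K=2\rho/(b\eta^2)$ and $\varepsilon=\eta$. It gives a $w$-coin from at most $19/\eta^3$ of them on average. Every call uses fresh randomness, so by Wald's identity the bounds on the means multiply:
\[
\Ex_FN\leq\frac{19}{\eta^3}\cdot\frac{77}{\eta^2}\cdot\frac M\eta .
\]
The procedure depends only on $\rho$ and $c$, which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AR} C. Andrieu and G.O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.

\bibitem{AGT} S. Asmussen, P.W. Glynn and H. Thorisson (1992). Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.} 2, 130--157.

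\bibitem{AN} K.B. Athreya and P. Ney (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245, 493--501.

\bibitem{BLL} W. Bednorz, K. {\L}atuszy\'nski and R. Lata{\l}a (2008). A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron. Commun. Probab.} 13, 85--98.

\bibitem{BC} P. Bertail and S. Cl\'emen\c con (2006). Regenerative block bootstrap for Markov chains. \emph{Bernoulli} 12, 689--712.

\bibitem{Ber} J. Bertoin (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem{DHKN} S. Dughmi, J.D. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. \emph{Proc. 49th ACM Symposium on Theory of Computing}.

\bibitem{FH} J.M. Flegal and R. Herbei (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. \emph{Electron. J. Stat.} 6, 10--37.

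\bibitem{Gl} P.W. Glynn (1982). Regenerative simulation of Harris recurrent Markov chains. Technical report, Department of Operations Research, Stanford University.

\bibitem{GGA} R.B. Grosse, Z. Ghahramani and R.P. Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

\bibitem{HG} S.G. Henderson and P.W. Glynn (2001). Regenerative steady-state simulation of discrete-event systems. \emph{ACM Trans. Model. Comput. Simul.} 11, 313--345.

\bibitem{HR} J.P. Hobert and C.P. Robert (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. \emph{Ann. Appl. Probab.} 14, 1295--1305.

\bibitem{Hub} M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25, 577--591. arXiv:1308.1562.

\bibitem{JT} P.E. Jacob and A.H. Thiery (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43, 769--784.

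\bibitem{Jer} D. Jerison (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.

\bibitem{KO} M.S. Keane and G.L. O'Brien (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.

\bibitem{LKPR} K. {\L}atuszy\'nski, I. Kosmidis, O. Papaspiliopoulos and G.O. Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms} 38, 441--452.

\bibitem{LMN} K. {\L}atuszy\'nski, B. Miasojedow and W. Niemiro (2009). Nonasymptotic bounds on the estimation error for regenerative MCMC algorithms. arXiv:0907.4915.

\bibitem{LMN13} K. {\L}atuszy\'nski, B. Miasojedow and W. Niemiro (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli} 19, 2033--2066.

\bibitem{LDL} A. Lee, A. Doucet and K. {\L}atuszy\'nski (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

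\bibitem{LP} D.A. Levin and Y. Peres (2017). \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society.

\bibitem{MT} S.P. Meyn and R.L. Tweedie (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

\bibitem{MKJ} S. Moka, D.P. Kroese and S. Juneja (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843.

\bibitem{MTY} P. Mykland, L. Tierney and B. Yu (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.} 90, 233--241.

\bibitem{NP} \c S. Nacu and Y. Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

\bibitem{Num} E. Nummelin (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.

\bibitem{Tak} L. Tak\'acs (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\end{thebibliography}

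\end{document}
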